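# SPEED LIMITS FOR FIXED-COEFFICIENT PAGERANK ITERATIONS THAT ALWAYS CONVERGE OR STAY NONNEGATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner/outer iteration of Gray, Greif and Lau converges for every stochastic matrix and has nonnegative iterates. We ask how much acceleration each of these properties permits. We consider polynomial iterations whose coefficients may depend on the damping factor α but not on the data. Speed is measured by the worst asymptotic convergence factor per matrix-vector product over symmetric stochastic matrices, which is α for the power method. If an iteration converges for every stochastic matrix, this factor is at least $\alpha^\kappa$, where $\kappa=\min_{0<\psi<\pi/2}\pi/(2\psi\cos\psi)=2.7995\ldots$. If its iterates are always nonnegative, the factor is at least $\alpha^{\pi/2}$. Both bounds hold for every α, and both exponents are sharp as α → 1. An explicit, always convergent inner/outer scheme with four working vectors has limiting exponent 2.543….

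**Key words.** PageRank, power method, inner/outer iterations, polynomial acceleration, positivity, lower bounds

**AMS subject classifications.** 65F10, 65C40, 30E10, 41A29

## 1. Introduction.

The PageRank vector [12] solves a linear system defined by a stochastic matrix and a damping factor α. The power method reduces the error by a factor α per matrix-vector product in the worst case, which is slow when α is near 1. Gray, Greif and Lau [6] proposed an inner/outer iteration that needs noticeably fewer products on several Web matrices. It retains two properties of the power method: it converges without any assumption on the spectrum, and its iterates are probability vectors. Chebyshev acceleration is far faster when the spectrum is real, but for α near 1 it has neither property.

In this paper we ask how far the acceleration can be pushed while either property is kept. We allow any polynomial iteration whose coefficients are chosen independently of the data. No such iteration improves on the factor α for all stochastic matrices, so we ask what it can guarantee on the most favorable standard class, the symmetric ones. A worst-case factor $\alpha^c$ means an asymptotic speedup by $c$, or a relative gain of $1-1/c$ in the measure used in [6]. Table 1.1 gives the answer; its two middle rows are our results.

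| class of iterations | best exponent $c$ as α → 1 | relative gain |
|---|---|---|
| inner/outer iteration of [6] | 1 | 0% |
| iterates always nonnegative | $\pi/2$ | 36.3% |
| convergent for every stochastic matrix | $\kappa=2.7995\ldots$ | 64.3% |
| unrestricted (Chebyshev) | $\sim\sqrt{2/(1-\alpha)}$ | → 100% |

TABLE 1.1. *Best guaranteed speedup over the power method on symmetric stochastic matrices, for polynomial iterations with data-independent coefficients.*

Thus each property leaves room for a constant speedup, and for no more. The iterations that approach these constants do not need symmetry. It is enough that the eigenvalues within a fixed distance of 1 be real.

In Section 2 we define the class of methods and review earlier work. In Section 3 we prove the lower bounds. Methods that match them as α → 1, and a simple scheme that comes close, are constructed in Section 4. Section 5 contains our conclusions.

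## 2. The problem of accelerating the power method.

Let $P$ be a row stochastic matrix, $v$ a positive probability vector, $0<\alpha<1$ and $\tilde v=(1-\alpha)v$. The PageRank vector solves
$$(I-\alpha P^T)x=\tilde v .$$
We work in exact arithmetic and write $\epsilon=\log(1/\alpha)$. The closed unit disk is $D$, and $\|p\|_K=\max_{z\in K}|p(z)|$.

A *polynomial method* is a sequence of real polynomials $q_N$ with $\deg q_N\le N$. They may depend on α, but not on $P$, its order, or $v$. The iterate after $N$ products is $x_N=q_N(P^T)v$, and its residual is
$$\tilde v-(I-\alpha P^T)x_N=p_N(P^T)\tilde v,\qquad p_N(z)=1-\frac{1-\alpha z}{1-\alpha}\,q_N(z).\tag{2.1}$$
The *residual polynomial* $p_N$ has degree at most $N+1$ and satisfies $p_N(1/\alpha)=1$. If one step of a scheme takes several products, $x_N$ is the last completed iterate.

We call the method *universal* if $x_N\to x$ for all $P$ and $v$, and *positive* if $x_N\ge0$ for all $P$, $v$ and $N$. A method is positive exactly when all $q_N$ have nonnegative coefficients. Indeed, on a directed cycle of length greater than $N$, the entries of $x_N$ tend to these coefficients as $v$ tends to the first coordinate vector $e_1$.

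The convergence factor on $P$ is
$$\rho(P)=\limsup_{N\to\infty}\|p_N(P^T)\|_1^{1/N}.$$
Positive probability vectors span the space, so this is the largest value of $\limsup\|x_N-x\|_1^{1/N}$ over $v$. For $0<d\le1$ let
$$E_d=[-1,1]\cup\{z\in D:\ |z-1|\ge d\}.$$
We write $\rho_{\rm all}$, $\rho_d$ and $\rho_{\rm sym}$ for the supremum of $\rho(P)$ over all stochastic matrices, over those with spectrum in $E_d$, and over the symmetric ones. Then $\rho_{\rm sym}\le\rho_d\le\rho_{\rm all}$. For the power method all three equal α.

PROPOSITION 2.1. *Every polynomial method satisfies*
$$\rho_{\rm all}=\limsup\|p_N\|_D^{1/N},\qquad \rho_d\le\limsup\|p_N\|_{E_d}^{1/N},\qquad \rho_{\rm sym}\ge\limsup\|p_N\|_{[0,1]}^{1/N}.$$

*Proof.* We use Leja's polynomial lemma [9]. It states that if a family of polynomials is bounded at each point of a compact connected set $K\subset\mathbb C$ with more than one point, then for each $\omega>1$ there are a constant $M$ and a neighborhood of $K$ on which every member $f$ satisfies $|f|\le M\omega^{\deg f}$.

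Let $r>\sup_{z\in K}\limsup|p_N(z)|^{1/N}$ and apply the lemma to $\{r^{-N}p_N\}$. We obtain $\limsup\|p_N\|_K^{1/N}\le r$. By Cauchy's integral formula, we also obtain $\rho(P)\le r$ whenever the spectrum of $P$ lies in $K$. The sets $D$ and $E_d$ are connected, so the upper bounds on $\rho_{\rm all}$ and $\rho_d$ follow.

Conversely, $\rho(P)\ge\limsup|p_N(\lambda)|^{1/N}$ for every eigenvalue λ of $P$. Each $\lambda\in[0,1]$ is an eigenvalue of a symmetric stochastic matrix of order 2, so $K=[0,1]$ gives the bound on $\rho_{\rm sym}$. Each λ with $|\lambda|<1$ is a convex combination of the $n$th roots of unity for some $n$, and hence an eigenvalue of a stochastic circulant. Therefore $\rho_{\rm all}\ge\limsup\|p_N\|_{tD}^{1/N}$ for $0<t<1$. Since $\|p_N\|_D\le t^{-N-1}\|p_N\|_{tD}$, it remains to let $t\to1$. □

Consider now the scheme of [6]. It starts at $v$ and solves systems with a smaller damping factor $\beta\in[0,\alpha]$ by Richardson steps. An outer step with $j\ge1$ inner steps multiplies the error by $\phi_j(P^T)$, where
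$$\phi_j(z)=(\beta z)^j+(\alpha-\beta)z\sum_{i=0}^{j-1}(\beta z)^i .\tag{2.2}$$
This polynomial has nonnegative coefficients and $\phi_j(1/\alpha)=1$, so it is a convex combination of $\alpha z,\dots,(\alpha z)^j$. With prescribed inner counts the scheme is therefore positive and universal. On the other hand, a product of such factors with $N$ inner steps in total is at least $(\alpha\lambda)^N$ at each $\lambda\in[0,1)$. Hence $\rho_{\rm sym}\ge\alpha$, however β and the inner counts are selected. This does not conflict with the gains reported in [3, 6], which concern particular matrices and finite tolerances.

When the spectrum is confined to a single compact set, the best convergence factor is given by classical potential theory; see Eiermann, Niethammer and Varga [2]. For $D$ it is α, and for $[-1,1]$ it is the Chebyshev factor [4]. The work closest to our question concerns policy evaluation, where the transposed system appears. Goyal and Grand-Clément [5] show that momentum accelerates reversible chains, that their accelerated scheme can diverge on a directed cycle, and that first-order methods cannot beat value iteration on every instance. Akian, Gaubert, Qu and Saadi [1] characterize the spectra on which certain momentum schemes accelerate. We impose two requirements at once, convergence on the disk and speed on the interval, and optimize over all polynomial methods. The maximum principle has been used in a related spirit by Jeltsch and Nevanlinna [8] to compare stability regions of time-stepping methods. Approximation by polynomials with nonnegative coefficients has been studied for other targets, such as $z^n$ in [11]. We are not aware of an earlier determination of either constant in Table 1.1.

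## 3. Lower bounds.

Our main tool is Hadamard's three-lines theorem on the strip $\Sigma=\{0<\operatorname{Re}\psi<\pi/2\}$. Suppose $H$ is bounded and analytic in Σ and continuous on $\overline\Sigma\setminus\{0\}$, with $|H|\le A$ on the left edge and $|H|\le B$ on the right edge. Then
$$|H(\psi)|\le A^{1-2\psi/\pi}B^{2\psi/\pi},\qquad 0<\psi<\pi/2 .\tag{3.1}$$
The exceptional boundary point is allowed by the extended maximum principle [13, Section 3.6].

For $\psi=\xi+iy\in\overline\Sigma\setminus\{0\}$ we have
$$\operatorname{Re}\sin\psi=\sin\xi\cosh y\ge0,\qquad \operatorname{Re}\cot\psi=\frac{\sin\xi\cos\xi}{|\sin\psi|^2}\ge0,\tag{3.2}$$
$$\frac1{\sin\psi}-\cot\psi=\tan\frac\psi2,\qquad \Big|\tan\frac\psi2\Big|\le1.\tag{3.3}$$
On the left edge, $\sin\psi$ and $\cot\psi$ are imaginary. On the right edge, $\sin\psi\in[1,\infty)$ and $\cot\psi$ is imaginary. We also use the map
$$S(\psi)=\frac1{\sin\psi}-\sin\psi=\frac{\cos^2\psi}{\sin\psi},\qquad \operatorname{Re}S(\psi)=\sin\xi\cosh y\,\big(|\sin\psi|^{-2}-1\big).\tag{3.4}$$

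### 3.1. Methods that converge for every matrix.

We begin with an inequality for a single polynomial.

PROPOSITION 3.1. *If $\deg p\le m$ and $p(1/\alpha)=1$, then for every $\psi_0\in(0,\pi/2)$,*
$$\|p\|_D^{\,1-2\psi_0/\pi}\ \|p\|_{[0,1]}^{\,2\psi_0/\pi}\ \ge\ \alpha^{m/\cos\psi_0}.$$

*Proof.* Put $\ell=\epsilon/S(\psi_0)$ and
$$H(\psi)=p\big(e^{\ell S(\psi)}\big)\,e^{-m\ell\cot\psi}.$$
We first check that $H$ is bounded, using $|p(z)|\le\|p\|_D\max(1,|z|)^m$. If $|\sin\psi|\ge1$, then $\operatorname{Re}S\le0$, and (3.2) gives $|H|\le\|p\|_D$. If $|\sin\psi|<1$, then $\operatorname{Re}S\ge0$ and $|S-\cot\psi|=|\tan(\psi/2)-\sin\psi|\le2$, so $|H|\le e^{2m\ell}\|p\|_D$.

On both edges the exponential factor has modulus 1. On the left edge $S$ is imaginary, so $|H|\le\|p\|_D$. On the right edge $S\le0$, so $|H|\le\|p\|_{[0,1]}$. Finally, $e^{\ell S(\psi_0)}=1/\alpha$ and $\ell\cot\psi_0=\epsilon/\cos\psi_0$. Hence $H(\psi_0)=\alpha^{m/\cos\psi_0}$, and (3.1) gives the claim. □

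THEOREM 3.2. *Let $0<\alpha<1$. If a polynomial method has $\rho_{\rm all}\le\alpha^a$ and $\rho_{\rm sym}\le\alpha^c$ for real numbers $a$ and $c$, then*
$$\Big(1-\frac{2\psi}\pi\Big)a+\frac{2\psi}\pi\,c\ \le\ \frac1{\cos\psi},\qquad 0<\psi<\frac\pi2.\tag{3.5}$$
*In particular, every universal polynomial method satisfies*
$$\rho_{\rm sym}\ge\alpha^\kappa,\qquad \kappa=\min_{0<\psi<\pi/2}\frac{\pi}{2\psi\cos\psi}.$$

*Proof.* Apply Proposition 3.1 to $p_N$ with $m=N+1$, take $N$th roots, and use Proposition 2.1. A universal method has $\rho_{\rm all}\le1$, so we may take $a=0$. □

The minimum occurs where $\psi\tan\psi=1$, at $\psi=0.86033\ldots$, and gives $\kappa=2.7995\ldots$.

The two ends of (3.5) are also informative. Taking $a=1$ and $\psi\to0$ gives $c\le1$. Thus any guaranteed gain on symmetric matrices makes the method slower than α on some other matrix. For large $c$, the choice $\psi=\pi/2-2/c$ gives
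$$\log\rho_{\rm all}\ge\big(\pi c^2/8-O(c)\big)\,\epsilon .$$
So every polynomial method with a speedup of order $(1-\alpha)^{-1/2}$ diverges on some stochastic matrix, by a factor per product that stays bounded away from 1 as α → 1.

### 3.2. Methods with nonnegative iterates.

A polynomial with nonnegative coefficients attains its maximum modulus on each circle $|z|=r$ at the point $r$. This lets us work on disks larger than $D$, which leads to a smaller constant.

THEOREM 3.3. *Let $0<\alpha<1$ and $c>\pi/2$. There is an $N_0=N_0(\alpha,c)$ such that, for $N\ge N_0$, every polynomial $q$ of degree at most $N$ with nonnegative coefficients has a residual polynomial $p$ satisfying*
$$\|p\|_{[0,1]}\ge\alpha^{cN}.$$
*Consequently, every positive polynomial method satisfies $\rho_{\rm sym}\ge\alpha^{\pi/2}$.*

*Proof.* Write $B=\|p\|_{[0,1]}>0$ and suppose that $\log(1/B)>c\epsilon N$. All constants below depend only on α and $c$, and $N$ is large.

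Suppose $|p|\le M$ on $|z|\le e^\sigma$, where $\sigma>0$ and $M\ge1$. The function $p(\exp(\sigma-\sigma\sin\psi))$ is bounded by $M$ on $\overline\Sigma$ and by $B$ on the right edge. For $0<h<\sigma$, we apply (3.1) at $\psi=\arcsin(h/\sigma)\ge h/\sigma$ and obtain
$$\frac{2h}{\pi\sigma}\log\frac1B\ \le\ \log M-\log|p(e^{\sigma-h})|.\tag{3.6}$$
Fix $\sigma_1$ with $\epsilon<\sigma_1<2c\epsilon/\pi$, and let $K=1+(1+\alpha e^{\sigma_1})/(1-\alpha)$. By (2.1) and $|q(z)|\le q(|z|)$, we may use $M=K\max(1,q(e^\sigma))$ in (3.6) whenever $\sigma\le\sigma_1$.

First take $\sigma=\sigma_1$ and $h=\sigma_1-\epsilon$. Since $p(e^\epsilon)=1$, (3.6) gives $\log M\ge2\theta N$, where $\theta=c\epsilon(\sigma_1-\epsilon)/(\pi\sigma_1)$. Hence $q(e^{\sigma_1})\ge e^{\theta N}$. On the other hand, $q(1)=1-p(1)\le2$. So there is a $\sigma\in(0,\sigma_1]$ with
$$q(e^\sigma)=e^{\theta N}.$$

For this σ, choose $h\in\{\theta/4,\theta/2\}$ with $|\sigma-h-\epsilon|\ge\theta/8$. Since $q$ has nonnegative coefficients and degree at most $N$,
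$$q(e^{\sigma-h})\ge e^{(\theta-h)N}>2\ge q(1).$$
In particular $h<\sigma$. Also $|1-\alpha e^{\sigma-h}|\ge1-e^{-\theta/8}=:2k$, so (2.1) gives
$$|p(e^{\sigma-h})|\ge 2k\,e^{(\theta-h)N}-1\ge k\,e^{(\theta-h)N}.$$
A second application of (3.6), with $M=Ke^{\theta N}$, yields
$$c\epsilon N<\log\frac1B\le\frac{\pi\sigma}{2h}\Big(hN+\log\frac Kk\Big)\le\frac{\pi\sigma_1}2\Big(N+\frac4\theta\log\frac Kk\Big).$$
This fails for large $N$, because $\pi\sigma_1/2<c\epsilon$. The last assertion follows from Proposition 2.1 on letting $c$ decrease to $\pi/2$. □

### 3.3. Explicit hard graphs.

After a given number of products, both obstructions can be seen on unweighted graphs without self-links.

PROPOSITION 3.4. *Let $n\ge2N+3$ and $v=\frac12(e_1+\mathbf 1/n)$, where $\mathbf 1$ is the vector of ones. For a polynomial $q$ of degree at most $N$, let $r_{\rm dir}$ and $r_{\rm und}$ be the residuals of $q(P^T)v$ on the directed and the undirected cycle with $n$ pages. Then for $0<\psi<\pi/2$,*
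$$\|r_{\rm dir}\|_1^{1-2\psi/\pi}\,\|r_{\rm und}\|_1^{2\psi/\pi}\ \ge\ \frac{1-\alpha}3\,\alpha^{(N+1)/\cos\psi}.$$
*If $q$ has nonnegative coefficients, $c>\pi/2$ and $N\ge N_0(\alpha,c)$, then $\|r_{\rm und}\|_1\ge\frac{1-\alpha}3\alpha^{cN}$.*

*Proof.* Let $p$ be the residual polynomial. On the directed cycle, $p(P^T)e_1$ lists the coefficients of $p$, so its 1-norm is at least $\|p\|_D$. On the undirected cycle it lists the Laurent coefficients of $p((\zeta+\zeta^{-1})/2)$, so its 1-norm is at least $\|p\|_{[-1,1]}$.

In both cases $p(P^T)e_1=2p(P^T)v-p(1)\mathbf 1/n$ and $p(1)=\mathbf 1^Tp(P^T)v$. Hence $\|p(P^T)e_1\|_1\le3\|p(P^T)v\|_1$. Now apply Proposition 3.1 and Theorem 3.3. □

The second bound holds on one graph for all nonnegative combinations of $v,P^Tv,\dots,(P^T)^Nv$. It therefore applies even when the weights depend on the data, as they do when inner iterations are stopped by a tolerance.

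## 4. Methods that approach the bounds.

Throughout this section, $d\in(0,1]$ is fixed.

### 4.1. A stationary iteration.

We first construct a subharmonic function for which the argument of Proposition 3.1 loses nothing, and then approximate it by the logarithm of a polynomial.

PROPOSITION 4.1. *There is a continuous subharmonic function Γ on $\mathbb C$ such that*

(a) *$\Gamma(s)\le\max(\operatorname{Re}s,0)$ for all $s$;*

(b) *$\Gamma=-\pi/2$ on $(-\infty,0]$;*

(c) *Γ is harmonic near $(0,\infty)$, and $\Gamma(S(\psi))=\cot\psi-\psi$ for $0<\psi<\pi/2$.*

*Proof.* The sine maps Σ conformally onto the right half-plane minus $[1,\infty)$. The map $w\mapsto1/w-w$ takes the right half-plane conformally onto the plane minus the rays $\pm i[2,\infty)$, and it takes $[1,\infty)$ onto $(-\infty,0]$. Thus $S$ maps Σ conformally onto the plane minus these three rays. On that domain define the harmonic function
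$$\Gamma(S(\psi))=\operatorname{Re}(\cot\psi-\psi)=\frac{\sin\xi\cos\xi}{|\sin\psi|^2}-\xi,\qquad\psi=\xi+iy.$$
When $S(\psi)$ stays bounded, ψ stays bounded and away from 0. Hence Γ extends continuously to $\mathbb C$, with the value 0 on the imaginary rays and $-\pi/2$ on $(-\infty,0]$. This proves (b) and (c). Since $\xi\ge\sin\xi\cos\xi$, we have $\Gamma\le\sin\xi\cos\xi\,(|\sin\psi|^{-2}-1)$, and (a) follows from (3.4).

It remains to check subharmonicity on the rays. On $(-\infty,0]$ the function attains its global minimum, so the submean inequality holds there.

A point of an imaginary ray with $|s|>2$ has two preimages $iy_1$ and $iy_2$ on the left edge, where $|\sinh y_1|<1<|\sinh y_2|$. By (3.4), the first corresponds to the side $\operatorname{Re}s>0$. The derivative $S'(\psi)=-(1+\sin^{-2}\psi)\cos\psi$ is nonzero at both, so Γ is smooth up to the ray from each side. Moreover,
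$$\frac{d(\cot\psi-\psi)}{ds}=\frac1{\cos\psi}.$$
As the ray is crossed from left to right, the horizontal derivative of Γ therefore jumps upward, from $1/\cosh y_2$ to $1/\cosh y_1$. So the distributional Laplacian is nonnegative there. The two remaining points $\pm2i$ are removable, since Γ is continuous. □

THEOREM 4.2. *Suppose that $0<a<c$ and that (3.5) holds strictly for all $\psi\in(0,\pi/2)$. Then for every α sufficiently close to 1, depending on $a$, $c$ and $d$, there is a real polynomial $Q$ such that the stationary iteration*
$$y\leftarrow y+Q(P^T)\big(\tilde v-(I-\alpha P^T)y\big),\tag{4.1}$$
*started at $y=v$, has $\rho_{\rm all}\le\alpha^a$ and $\rho_d\le\alpha^c$.*

*In particular, for each $c<\kappa$ and every α sufficiently close to 1, there is a universal stationary method with $\rho_d\le\alpha^c$.*

*Proof.* Let $s_0=\pi/(2(c-a))$, and let $\psi_0\in(0,\pi/2)$ satisfy $S(\psi_0)=s_0$. By hypothesis,
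$$a':=\frac{\Gamma(s_0)}{s_0}=\frac1{\cos\psi_0}-\frac{2\psi_0}\pi(c-a)>a .$$
The same formula shows that $a'+c-a>1$. Put $\ell=\epsilon/s_0$ and $\delta=\sqrt\epsilon$. With the principal branch of the logarithm, define
$$g_1(z)=\ell\,\Gamma\Big(\frac{\log z}\ell\Big)+\delta\log\Big|\frac{1+z}2\Big|,\qquad g_2(z)=(1+\delta)\log\max(1,|z|)-(c-a)\epsilon .$$
Let $g=\max(g_1,g_2)$ off the cut $(-\infty,0]$, and $g=g_2$ on it.

By Proposition 4.1(a),
$$g_1-g_2\le(c-a)\epsilon+\sqrt\epsilon\,\log h,\qquad h(z)=\frac{|1+z|}{2\max(1,|z|)} .$$
Fix $h_0$ with $\sqrt{1-d^2/4}<h_0<1$. The open set $V=\{h<h_0\}$ contains the cut, all sufficiently large $z$, and $\{z\in D:|z-1|\ge d\}$. For small ε we have $g=g_2$ on $V$. Hence $g$ is continuous and subharmonic on $\mathbb C$. Since $\pi\ell/2=(c-a)\epsilon$, Proposition 4.1 gives
$$g\le0\ \text{ on }D,\qquad g\le-(c-a)\epsilon\ \text{ on }E_d,\qquad g(1/\alpha)\ge g_1(1/\alpha)\ge a'\epsilon.\tag{4.2}$$
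For small ε we also have $a'\epsilon>(1+\delta-c+a)\epsilon=g_2(1/\alpha)$. So $g=g_1$ near $1/\alpha$, and $g$ is harmonic there.

Because $g=g_2$ near infinity, the Riesz representation takes the form
$$g(z)=C+(1+\delta)\int\log|z-t|\,d\nu(t),$$
where ν is a probability measure whose compact support does not contain $1/\alpha$. Choose monic polynomials $f_m$ of degree $m$, with zeros in that support, whose normalized zero-counting measures converge weakly to ν. Put $u_m=C+\frac{1+\delta}m\log|f_m|$. Then $u_m(1/\alpha)\to g(1/\alpha)$. By the principle of descent [14, Theorem I.6.8], $\limsup u_m(z_m)\le g(z)$ whenever $z_m\to z$. Hence $\limsup\max_Ku_m\le\max_Kg$ for every compact $K$.

For $\hat f_m=f_m/f_m(1/\alpha)$, (4.2) now gives
$$\limsup\|\hat f_m\|_D^{1/m}\le\alpha^{a'/(1+\delta)},\qquad \limsup\|\hat f_m\|_{E_d}^{1/m}\le\alpha^{(a'+c-a)/(1+\delta)}.$$
For small ε the two exponents exceed $a$ and $c$, respectively. Fix a large $m$ and put $p(z)=\frac12\big(\hat f_m(z)+\overline{\hat f_m(\bar z)}\big)$. Both sets are symmetric about the real axis, so $p$ is a real polynomial with
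$$p(1/\alpha)=1,\qquad\|p\|_D\le\alpha^{am},\qquad\|p\|_{E_d}\le\alpha^{cm}.$$
Define $Q$ by $p(z)=1-(1-\alpha z)Q(z)$. A step of (4.1) costs at most $m$ products and multiplies the residual by $p(P^T)$. This proves the first assertion.

If $0<c<\kappa$, then $1/\cos\psi-2\psi c/\pi$ has a positive minimum on $[0,\pi/2)$. The hypothesis therefore holds for small $a>0$, and $\rho_{\rm all}<1$ implies universality. □

Theorems 3.2 and 4.2 together determine the whole limiting trade-off between positive exponents $a$ and $c$. The factor $(1+z)/2$, which handles the eigenvalues away from 1, comes from the inner/outer scheme: for $\beta=1/2$ and α near 1, (2.2) gives $\phi_2(z)\approx z(1+z)/2$.

### 4.2. A positive method.

We first solve a continuous-time version of the problem by duality. The key step asks where a weighted analytic function can attain its maximum, in the manner of Mhaskar and Saff [10].

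PROPOSITION 4.3. *For every $T>0$ there is a finite sum $f(s)=\sum_i b_ie^{-t_is}$, with $b_i\ge0$ and $0<t_i\le T$, such that*
$$\Big|f(s)-\frac1{1+s}\Big|\le2e^{-\pi T/2}\qquad\text{for all }s\ge0 .$$

*Proof.* These sums form a convex cone in the space $C_0[0,\infty)$ of real continuous functions vanishing at infinity. Let Δ be the distance from $1/(1+s)$ to the cone. It suffices to prove $\Delta\le e^{-\pi T/2}$, and we may assume $\Delta>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure ν of total variation 1 with
$$\int\frac{d\nu(s)}{1+s}\ge\Delta,\qquad \int e^{-ts}\,d\nu(s)\le0\quad(0<t\le T).$$
The function
$$M(t)=\int\frac{e^{-ts}}{1+s}\,d\nu(s)$$
is continuous and bounded by 1 for $\operatorname{Re}t\ge0$, and analytic for $\operatorname{Re}t>0$.

Put $\Phi(t)=e^{-t}M(t)$. Then $\Phi(0)\ge\Delta$, and $\Phi'(t)=-e^{-t}\int e^{-ts}d\nu(s)\ge0$ on $(0,T]$. Also $\Phi(t)\to0$ as $t\to\infty$. Hence $\Lambda=\max_{t\ge0}|\Phi(t)|$ is at least Δ and is attained at some $t_*\ge T$.

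Fix $\psi_0\in(0,\pi/2)$, let $b=t_*\sin\psi_0$, and consider
$$H(\psi)=M(b/\sin\psi)\,e^{-b\tan(\psi/2)}.$$
By (3.2) and (3.3), $H$ is bounded on Σ and $|H|\le1$ on the left edge. On the right edge, $t=b/\sin\psi$ is positive and equals $\operatorname{Re}(b\tan(\psi/2))$, so $|H|=|\Phi(t)|\le\Lambda$. Finally, $|H(\psi_0)|=\Lambda e^{t_*\cos\psi_0}$. Thus (3.1) gives $\Lambda e^{t_*\cos\psi_0}\le\Lambda^{2\psi_0/\pi}$, that is,
$$\log\Lambda\le-\frac{t_*\cos\psi_0}{1-2\psi_0/\pi}.$$
Letting $\psi_0\to\pi/2$, we obtain $\Delta\le\Lambda\le e^{-\pi t_*/2}\le e^{-\pi T/2}$. □

To return to discrete time, we use the standard representation of a continuous-time chain by a Poisson number of steps.

THEOREM 4.4. *Let $c<\pi/2$. For every α sufficiently close to 1, depending on $c$ and $d$, there is a positive polynomial method whose iterates are probability vectors and which has $\rho_d\le\alpha^c$ and $\rho_{\rm all}<1$.*

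*Proof.* Fix $\delta\in(0,1)$ with $\pi/(2(1+\delta)^2)>c$. Let $\gamma=\alpha/(1-\alpha)$ and $\chi=\log(1+\delta)-\delta/(1+\delta)>0$. Take α so close to 1 that
$$\gamma\delta d^2\ge\pi,\qquad\gamma\chi\ge\pi/2.\tag{4.3}$$
With $s=\gamma(1-z)$, the function to be approximated is
$$R(z)=\frac{1-\alpha}{1-\alpha z}=\frac1{1+s}.$$
We have $\operatorname{Re}s\ge\gamma|1-z|^2/2$ for $z\in D$, and $s\ge0$ for $z\in[-1,1]$.

Given $N\ge1$, put $T=N/(\gamma(1+\delta)^2)$, take $f$ from Proposition 4.3, and define
$$F(s)=\int_0^{\delta T}e^{-t(1+s)}\,dt+e^{-\delta T(1+s)}f(s).$$
Since $f(0)\le3$, we can write $F(s)=\int e^{-ts}d\sigma(t)$ for a nonnegative measure σ on $[0,(1+\delta)T]$ of mass at most 3. Furthermore,
$$F(s)-\frac1{1+s}=e^{-\delta T(1+s)}\Big(f(s)-\frac1{1+s}\Big).$$
The last factor has modulus at most 4 when $\operatorname{Re}s\ge0$. So the difference is at most $4e^{-\delta T}$ in modulus for $z\in D$. For $z\in E_d$ it is at most $4e^{-\pi T/2}$; this follows from Proposition 4.3 on $[-1,1]$, and from the first condition in (4.3) on the rest of $E_d$.

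Expand $F(\gamma(1-z))=\sum_{j\ge0}w_jz^j$, where
$$w_j=\int e^{-\gamma t}\frac{(\gamma t)^j}{j!}\,d\sigma(t)>0 .$$
Evaluating at $z=1+\delta$ and using the second condition in (4.3), we find
$$\sum_{j>N}w_j\le(1+\delta)^{-N}F(-\gamma\delta)\le3e^{-\chi N}\le3e^{-\pi T/2}.$$
Let $\hat q(z)=\sum_{j\le N}w_jz^j$ and $q_N=\hat q/\hat q(1)$, and put $q_0=1$. The coefficients of $q_N$ are nonnegative and sum to 1. On $D$ we have $|q_N-\hat q|\le|1-\hat q(1)|\le7e^{-\pi T/2}$. Therefore
$$\|q_N-R\|_{E_d}\le14e^{-\pi T/2},\qquad\|q_N-R\|_D\le14e^{-\delta T}.$$

Finally, $p_N=(R-q_N)/R$, and $|1/R|\le2/(1-\alpha)$ on $D$. Since $1/\gamma\ge\epsilon$, we have $e^{-T}\le\alpha^{N/(1+\delta)^2}$. Proposition 2.1 gives $\rho_d\le\alpha^c$ and $\rho_{\rm all}\le\alpha^{\delta/(1+\delta)^2}<1$. □

The iterate $x_N$ is the distribution of a surfer who starts from $v$ and follows a random number of links, never more than $N$. On symmetric chains, truncating the usual geometric length distribution has worst-case convergence factor α. By Theorems 3.3 and 4.4, the best length distribution multiplies the exponent by exactly $\pi/2$ in the limit α → 1.

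### 4.3. An explicit inner/outer scheme and its cost.

The two preceding constructions are existence proofs. For universal methods, most of the possible gain is available from a short recurrence. Choose an even $m$ with $\alpha^m<1/2$, and define $\mu\in(0,1)$ by
$$\frac{4\mu}{(1+\mu)^2}=\alpha^m .$$
Algorithm 1 applies the second-order Richardson method of Golub and Varga [4] to blocks of $m$ power steps. Extrapolation across such blocks appears in [7]. The point here is the choice of $m$, which makes the momentum safe for every stochastic matrix.

ALGORITHM 1. *Inner/outer iteration with outer momentum*

```
1: x ← v;  u ← v
2: repeat
3:     y ← x
4:     for i = 1, ..., m
5:         y ← α Pᵀ y + ṽ
6:     end for
7:     (x, u) ← ((1+μ)² y − 2μ x − μ² u,  x)
8: end repeat
```

PROPOSITION 4.5. *Algorithm 1 has $\rho_{\rm all}\le((3+2\sqrt2)\mu)^{1/m}<1$. If every eigenvalue of $P$ satisfies $\lambda^m\in[0,1]$, as is the case when the spectrum is real, then $\rho(P)\le\mu^{1/m}$. For the smallest admissible $m$ we have $\mu^{1/m}=\alpha^c$, where $c\to\log_2(3+2\sqrt2)=2.543\ldots$ as α → 1.*

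*Proof.* The errors $z_k$ of the outer iterates satisfy
$$z_{k+1}=2\mu\big(2(P^T)^m-I\big)z_k-\mu^2z_{k-1}.$$
The eigenvalues of the associated companion matrix are $\mu\zeta$, where $\zeta+\zeta^{-1}=4w-2$ and $w=\lambda^m$. Since $4w=(\zeta+1)^2/\zeta$ and $4(w-1)=(\zeta-1)^2/\zeta$, we have
$$|\zeta|+|\zeta|^{-1}=2|w|+2|w-1|.$$
For $w\in[0,1]$ this gives $|\zeta|=1$. For $|w|\le1$ the right side is at most 6, so $|\zeta|\le3+2\sqrt2$. The condition $\alpha^m<1/2$ is equivalent to $\mu<3-2\sqrt2$. For the smallest admissible $m$, as α → 1 we have $\alpha^m\to1/2$ and $\mu\to3-2\sqrt2$. □

Besides $\tilde v$, the algorithm stores $x$, $u$, $y$ and the result of a product, which is one vector more than the scheme of [6]. Its overhead over the power method is one copy and one linear combination per $m$ products. Table 4.1 evaluates the formulas of Proposition 4.5. In each row the exponent $c$ is at least 89% of the largest value that (3.5) permits for the same $a$. The table also shows the price of the acceleration: when $a$ is small, the guarantee for general matrices is much weaker than that of the power method.

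| α | $m$ | $a$ (all matrices) | $c$ (real spectrum) | bound on $c$ from (3.5) | gain $1-1/c$ |
|---|---|---|---|---|---|
| 0.85 | 6 | 0.386 | 2.19 | 2.44 | 54% |
| 0.95 | 14 | 0.049 | 2.50 | 2.76 | 60% |
| 0.99 | 70 | 0.021 | 2.53 | 2.78 | 60% |
| 0.99 | 120 | 0.547 | 2.01 | 2.25 | 50% |

TABLE 4.1. *Exponents of the guaranteed convergence factors $\alpha^a$ and $\alpha^c$ of Algorithm 1. The entries are rounded values of the formulas, not measurements.*

## 5. Conclusions.

We have quantified the cost of two guarantees that the inner/outer iteration shares with the power method. For polynomial iterations with data-independent coefficients, convergence on every stochastic matrix limits the worst-case asymptotic speedup on symmetric matrices to $\kappa=2.7995\ldots$. Nonnegativity of the iterates limits it to $\pi/2$. Both limits hold for every damping factor and are approached as α → 1, even on matrices whose spectrum is real only within a fixed distance of 1.

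The first limit does not apply to methods that choose their coefficients from the data, such as GMRES or a Chebyshev iteration with a residual safeguard. It shows that a polynomial iteration must use information about the data if it is to guarantee a larger speedup and still converge on every matrix. The second limit holds for data-dependent nonnegative weights as well, in the form of Proposition 3.4. Neither applies to methods that use individual matrix entries, such as Gauss–Seidel.

We have not determined the best exponents for a fixed α. It would also be useful to find a short recurrence that approaches $\pi/2$ with nonnegative iterates, and to test Algorithm 1 on large Web matrices.
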